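# The Best Scale on Which to Smooth a Multi-Taper Spectral Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-taper spectral estimate can be transformed, kernel smoothed, and transformed back. We determine how much the choice of transformation can gain over the logarithm. The series is Gaussian, and its log-spectrum is $C^3$ with finitely many critical points. We use $N^\alpha$ sinusoidal tapers with $2/5<\alpha<4/5$, a nonnegative kernel, and a global halfwidth within a logarithmic factor of $N^{-1/5}$. For each spectrum, we find the smallest asymptotic mean integrated square error over all nonrandom continuous increasing transformations, which may be rough and may depend on $N$. It is strictly below the error of the logarithm, and a data-adaptive estimate attains it. We also characterize the smooth transformations that cannot be improved at all spectra simultaneously. For estimating the log-spectrum, the logarithm is one of them unless a floor or a ceiling on the spectrum is known. For estimating the spectrum itself, the only such power is $2/3$.

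## 1. INTRODUCTION

Let $x_1,\dots,x_N$ be a sample from a real, zero mean, stationary Gaussian series with spectral density $S(f)=e^{\theta(f)}$. To estimate $\theta$, one can smooth a spectral estimate and then take its logarithm, or one can reverse the two operations. Riedel and Sidorenko [10] found that a preliminary multi-taper estimate removes the variance penalty of taking the logarithm first, and their simulation favors that order.

Multi-tapering removes the penalty for every smooth transformation. The scale on which to smooth can therefore be chosen on the basis of bias alone. We ask how far the estimate of [10] can be improved by changing this scale. We treat nonnegative kernels with a global halfwidth, under the hypotheses listed in Section 2.

Our main result is a lower bound. With the logarithm, the optimized mean integrated square error in $\theta$ is asymptotically $C_\kappa N^{-4/5}(\int\theta''^2df)^{1/5}$, where $C_\kappa$ depends on the kernel. With the best nonrandom transformation, $\int\theta''^2df$ is replaced by

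$$\int\theta''^2\,df-\frac19\int\frac{m'(y)^2}{m(y)}\,dy,\qquad m(y)=\sum_{f:\ \theta(f)=y}|\theta'(f)|^3 .$$

The bound allows transformations that are not differentiable and that depend on $N$ and on the true spectrum.

In Section 2, we collect the properties of the multi-taper estimate. In Section 3, we compute the error for smooth transformations. Section 4 proves the lower bound, and Section 5 attains it with a data-adaptive estimate. In Section 6, we decide which transformations can be improved at all spectra simultaneously. Sections 7 and 8 discuss earlier work and summarize. The appendix proves a deconvolution identity.

## 2. STATISTICS OF THE LOG MULTI-TAPER ESTIMATE

The following hypotheses hold throughout.

- The log-spectrum belongs to $\Theta(I)$, where $I\subseteq\mathbb R$ is an open interval. This is the class of even, 1-periodic, $C^3$ functions with values in $I$ and finitely many critical points per period.
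- The number of tapers is $K=N^{\alpha+o(1)}$ with $2/5<\alpha<4/5$. This includes the choice $\alpha=8/15$ of [10].
- The kernel $\kappa$ is an even, Lipschitz probability density on $\mathbb R$ with support in $[-1,1]$.
- The halfwidth $h$ lies in $\mathcal H_N=[N^{-1/5}/\ln N,\ \bar h]$, where $\bar h=N^{-1/5}\ln N$.

We write $\kappa_h(u)=\kappa(u/h)/h$, $B=\frac12\int u^2\kappa$ and $\|\kappa\|^2=\int\kappa^2$. Frequency integrals without limits are over one period. Constants $C,c>0$ do not depend on $N$ and may change from line to line. Exponents $c$ in $N^{-c}$ depend only on $\alpha$.

With the sinusoidal tapers $\nu^{(k)}_n=\sqrt{2/(N+1)}\,\sin(\pi kn/(N+1))$ of [9], put

$$U_k(f)=\sum_{n=1}^N\nu_n^{(k)}x_ne^{-2\pi inf},\qquad \hat S(f)=\frac1K\sum_{k=1}^K|U_k(f)|^2 .$$

The log multi-taper estimate is $Y=\ln\hat S-\psi(K)+\ln K$, where $\psi$ is the digamma function. We truncate $Y$ to $[-\ln N,\ln N]$. Define

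$$\zeta=\frac{\hat S-\mathbf E\hat S}{S},\qquad b=\frac K{N+1},\qquad \sigma=\frac{\ln N}{\sqrt K}.$$

The range of $\alpha$ ensures that $b/h$ and $\sigma/h$ are $O(N^{-c})$.

**Lemma 2.1.** *Let $F_0$ be a compact subinterval of $(0,\frac12)$ or of $(-\frac12,0)$.*

*(a) The event $\Omega=\{\sup|Y-\theta|\le\sigma\}$ has probability $1-O(N^{-n})$ for every $n$. On $\Omega$, $Y-\theta=\zeta+O(N^{-2/5-c})$ uniformly.*

*(b) For nonrandom $a\in L^2$, $\mathbf E(\int a\zeta)^2\le C\|a\|_2^2/N$. Uniformly in $f\in F_0$ and $h\in\mathcal H_N$,*
$$\mathbf E[(\kappa_h*\zeta)(f)^2]=(1+o(1))\frac{\|\kappa\|^2}{Nh}.$$

*(c) For $f\in F_0$, the density of $\sqrt K\,(Y(f)-\theta(f))$ on $[-\ln N,\ln N]$ is uniformly within $O(N^{-c})$ of the standard normal density.*

*(d) For $f,f'\in F_0$, square integrable functions of $Y(f)$ and of $Y(f')$ have correlation at most $Cb/|f-f'|$.*

*Proof:* In this proof, frequency differences are measured modulo one. Let $V_k(u)=\sum_n\nu^{(k)}_ne^{-2\pi inu}$. The tapers are orthonormal eigenvectors of the second difference operator with zero boundary values. The eigenvalues have modulus $4\sin^2(\pi k/(2N+2))\le\pi^2b^2$. Hence every unit norm combination $V$ of $V_1,\dots,V_K$ satisfies

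$$\int|V|^2du=1,\qquad\int4\sin^2(\pi u)|V(u)|^2du\le\pi^2b^2.\tag{1}$$

Since $|V_k|^2$ is even, it follows that $\mathbf E\hat S=S+O(b^2)$. Let

$$\Gamma_{kl}(f,f')=\mathbf E\,U_k(f)\overline{U_l(f')}=\int V_k(f-u)\overline{V_l(f'-u)}\,S(u)\,du .$$

By (1), the Cauchy–Schwarz inequality, and $|f-f'|\le|f-u|+|u-f'|$, we have in operator norm

$$\Gamma(f,f)=S(f)\,\mathrm{Id}+O(b),\qquad\|\Gamma(f,f')\|\le Cb/|f-f'|.\tag{2}$$

Note also that $\overline{U_k(f)}=U_k(-f)$.

(a) The variable $\hat S(f)$ is a sum of at most $2K$ independent $\chi_1^2$ variables with weights at most $C/K$. By Bernstein's inequality, it deviates from its mean by $c\sigma$ with probability at most $2e^{-c'\ln^2N}$. The trigonometric polynomial $\hat S-\mathbf E\hat S$ is bounded by twice its largest modulus on a grid of $CN$ points. A union bound gives the first claim. Expanding the logarithm gives $Y-\theta=\zeta+O(\sigma^2+b^2)$, which is the second.

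(b) Let $A(f,f')=K^{-2}\sum_{k,l}|\Gamma_{kl}(f,f')|^2$. For Gaussian data,
$$\mathbf{Cov}[\hat S(f),\hat S(f')]=A(f,f')+A(f,-f').$$
Let $\Sigma$ be the covariance matrix of the sample, and let $\nu_f^{(k)}$ have entries $\nu_n^{(k)}e^{-2\pi inf}$. Put $d_n=\sum_l(\nu^{(l)}_n)^2\le2b$. Bessel's inequality and (1) give $\|\Sigma\nu_f^{(k)}-S(f)\nu_f^{(k)}\|\le Cb$. By Parseval's identity,

$$\int A(f,f')\,df'=\frac1{K^2}\sum_{k,n}d_n|(\Sigma\nu_f^{(k)})_n|^2=\frac{S(f)^2}{K^2}\sum_nd_n^2+O\Big(\frac bN\Big).$$

The trigonometric sum is $K^{-2}\sum_nd_n^2=(1+\frac1{2K})/(N+1)$, as in [10]. Schur's test now gives the first claim.

By (2), $A(f,f')\le Cb^2/(K|f-f'|^2)$. Thus the region $|f-f'|>\sqrt{bh}$ contributes $o(1/N)$ to the last integral. This bound also disposes of $A(f,-f')$ near $F_0$. Over a distance $\sqrt{bh}$, the weight $\kappa_h(f-\cdot)/S$ changes by $o(1/h)$. The second claim follows.

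(c) By (2), the real and imaginary parts of $U(f)$ have joint covariance $\frac12S(f)(\mathrm{Id}+O(b))$. Therefore
$$\sqrt K\zeta(f)=\frac1{2\sqrt K}\sum_{j=1}^{2K}(1+O(b))(z_j^2-1),$$
with independent standard normal $z_j$. Its characteristic function is bounded by $(1+ct^2/K)^{-K/2}$. For $|t|\le\ln N$, it equals $e^{-t^2/2}(1+O(bt^2+|t|^3/\sqrt K))$. Fourier inversion shows that the density of $\sqrt K\zeta$ is within $O(N^{-c})$ of the normal density. On the stated range, passing to $\sqrt K(Y-\theta)$ moves the argument by $O(\sqrt K(\sigma^2+b^2))=O(N^{-c})$, with Jacobian $1+O(\sigma)$.

(d) The maximal correlation between functions of two jointly Gaussian vectors equals the maximal correlation between linear functions of them [8]. Apply (2) to $\Gamma(f,\pm f')$. $\Box$

## 3. SMOOTHING ON A TRANSFORMED SCALE

A *transformation* is a continuous, strictly increasing function $g:I\to\mathbb R$. We consider

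$$\hat\theta_{g,h}(f)=g^{-1}\Big(\int\kappa_h(f-s)\,g(Y(s))\,ds\Big).\tag{3}$$

If $Y$ leaves $I$, we use $\kappa_h*Y$ instead. The choice $g(y)=y$ is the estimate of [10]. The choice $g(y)=e^y$ is the logarithm of the smoothed multi-taper estimate, up to a negligible constant.

For every $g$, the value (3) lies between the extremes of $Y$ on $[f-h,f+h]$. In particular, $\hat\theta_{g,h}-\theta=O(h)$ on $\Omega$.

We allow the error to be measured on a power scale. Fix $\beta\in\mathbb R$. Let $\ell(y)=y$ if $\beta=0$, and $\ell(y)=e^{\beta y}/\beta$ otherwise. Put

$$\mathrm{MISE}(g,h)=\mathbf E\int[\ell(\hat\theta_{g,h})-\ell(\theta)]^2df,\qquad w(y)=\ell'(y)^2=e^{2\beta y}.$$

Thus $\beta=0$ measures error in $\theta$, and $\beta=1$ measures error in $S$. The loss is bounded by a power of $N$, and $\zeta$ has bounded fourth moments. The complement of $\Omega$ is therefore negligible in all expectations below. Define

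$$J(\varphi)=\int w(\theta)\,[\theta''+\varphi(\theta)\theta'^2]^2df,\qquad W=\|\kappa\|^2\int w(\theta)\,df,$$

$$r(J)=\inf_{a>0}\Big(B^2Ja^4+\frac Wa\Big)=\tfrac54\,W^{4/5}(4B^2J)^{1/5}.$$

**Theorem 3.1.** *Let $h\in\mathcal H_N$ be nonrandom. Let $g$ be $C^2$ with $g'>0$, possibly depending on the data. Suppose that, on a fixed neighborhood of the range of $\theta$, the function $\varphi=g''/g'$ has supremum norm and Lipschitz constant at most $\ln N$. Then, uniformly in $g$ and $h$,*

$$\mathrm{MISE}(g,h)=B^2h^4\,\mathbf EJ(\varphi)+(1+o(1))\frac W{Nh}+o(N^{-4/5}).$$

*In particular, for fixed $g\in C^3(I)$ with $g'>0$,*
$$N^{4/5}\inf_{h\in\mathcal H_N}\mathrm{MISE}(g,h)\to r(J(\varphi)).$$

*Proof:* Work on $\Omega$. Fix $f$ and let $y=\theta(f)$. Affine changes of $g$ do not alter (3), so we may assume that $g(y)=0$ and $g'(y)=1$. Put $\Delta(u)=Y(f+hu)-y=O(h)$. Then
$$g(y+\Delta)=\Delta+\tfrac12\varphi(y)\Delta^2+O(h^3\ln^2N).$$
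Taylor's formula and Lemma 2.1(a) give
$$\int\kappa\Delta=Bh^2\theta''+\kappa_h*\zeta+O(N^{-2/5-c}),\qquad\int\kappa\Delta^2=2Bh^2\theta'^2+O(h^3+h\sigma).$$
The average of $g(y+\Delta)$ is $O(\sigma)$, so the nonlinear part of $g^{-1}$ contributes $O(\sigma^2\ln N)$. Hence, uniformly in $f$, $g$ and $h$,

$$\ell(\hat\theta_{g,h})-\ell(\theta)=\ell'(\theta)\big\{Bh^2[\theta''+\varphi(\theta)\theta'^2]+\kappa_h*\zeta\big\}+O(N^{-2/5-c}).\tag{4}$$

Square and integrate. Lemma 2.1(b) and dominated convergence give the variance term. The cross term is $2Bh^2\int a\zeta$, where $a$ may be random but satisfies $\|a\|_\infty+\|a'\|_\infty\le C\ln N$. The primitive of $\zeta$ has second moment $O(1/N)$, by Lemma 2.1(b). Integration by parts bounds the expected cross term by $Ch^2N^{-1/2}\ln N=o(N^{-4/5})$. $\Box$

We next minimize $J$. For a regular value $y$ of $\theta$, let $f_1,f_2,\dots$ be the solutions of $\theta(f)=y$ in one period. Then

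$$m(y)=\sum_i|\theta'(f_i)|^3,\qquad m'(y)=3\sum_i|\theta'(f_i)|\,\theta''(f_i).$$

The function $m$ extends to a Lipschitz function that vanishes at both ends of the range of $\theta$. Also, $m(y)dy$ is the image of $\theta'^4df$ under $\theta$. We change variables on each monotone branch of $\theta$ and complete the square at each level. For every measurable $\varphi$, this gives

$$J(\varphi)=J_*+\int wm\,(\varphi-\varphi_*)^2dy,\tag{5}$$

where

$$\varphi_*=-\frac{m'}{3m},\qquad J_*=J(0)-\frac19\int w\,\frac{m'^2}{m}\,dy\ \ge0 .\tag{6}$$

For $\beta=0$, the last integral is the Fisher information of $m$. Since $m$ is not constant, $J_*<J(0)$. The formal optimum is $g'=m^{-1/3}$, whatever the value of $\beta$.

## 4. LOWER BOUND FOR ARBITRARY TRANSFORMATIONS

Equation (5) does not yet limit the performance of (3). The formal optimum is singular, so we must allow $g$ to vary with $N$. It could then vary on the scale of the noise, or resemble a staircase, and the expansion (4) would fail. We show that such behavior gains nothing.

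**Theorem 4.1.** *Let $g_N$ be any nonrandom transformations, and let $h_N\in\mathcal H_N$ be nonrandom. Put*
$$\lambda_N(y)=\ln[g_N(y+\bar h)-g_N(y-\bar h)].$$
*Suppose that $N^{4/5}\mathrm{MISE}(g_N,h_N)$ is bounded along a sequence of values of $N$. Then, along a subsequence, $\lambda_N'$ converges in the sense of distributions on the set of regular values in the range of $\theta$. The limit $\varphi$ is locally square integrable, and along this subsequence*

$$\liminf N^{4/5}\,\mathrm{MISE}(g_N,h_N)\ \ge\ r(J(\varphi)).$$

The idea is that a small error forces $g_N$ to be almost linear on the scale $h$. The bias can then be expressed through a smoothed version of $g_N$.

*Proof:* We drop the subscript $N$ from $g$ and $h$. Both $\theta$ and $\hat\theta_{g,h}$ are even, so it suffices to study the maximal open intervals $F$ on which $\theta'>0$. These do not contain $0$ or $\pm\frac12$. All estimates below are uniform on compact subintervals of $F$.

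Let $G=g\circ\theta$ on $F$. On $\Omega$, define $X$ and $T$, with values in $F$, by $Y(s)=\theta(X(s))$ and $\hat\theta_{g,h}(f)=\theta(T(f))$. Then (3) and the hypothesis become

$$G(T(f))=Z(f):=\int\kappa_h(f-s)\,G(X(s))\,ds,\qquad \mathbf E\,1_\Omega\int(T(f)-f)^2df\le CN^{-4/5},\tag{7}$$

where the last integral is over any fixed compact subinterval. Set $\delta=N^{-c_0}$ with $0<c_0<\min(\frac1{15},\frac\alpha2-\frac15)$, and set $L=h/\sqrt\delta$. Then $L\to0$ and $N^{-4/5}=o((\delta h)^3)$. On $\Omega$, $|X(s)-s|\le\delta h$ and $|T(f)-f|\le2h$.

*Step 1: The local slope of $G$ varies slowly.* Choose one realization in $\Omega$ for which the last integral in (7) is $O(N^{-4/5})$. Every interval of length $\delta h$ then contains a point $f'$ with $|T(f')-f'|\le\delta h$. Taking $f'\in[f+\delta h,f+2\delta h]$ and using the monotonicity of $G$ gives
$$(\kappa_h*G)(f)\le Z(f')\le G(f+3\delta h).$$
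The opposite bound is similar. We obtain the nonrandom inequality

$$|(\kappa_h*G)(f)-G(f)|\le G(f+3\delta h)-G(f-3\delta h).\tag{8}$$

Let $\mu(u)=B^{-1}\int_{|u|}^\infty(v-|u|)\kappa(v)\,dv$. This is an even probability density on $[-1,1]$, positive near zero. It satisfies $B\mu''=\kappa-\delta_0$, where $\delta_0$ is the unit point mass. Define
$$\bar G=\mu_h*G,\qquad p=\bar G'>0,\qquad\Phi=p'/p .$$
Then we have the exact identity

$$\kappa_h*G-G=Bh^2p\,\Phi.\tag{9}$$

Since $p(f)=\int\mu_h(f-s)\,dG(s)$, there is $c>0$ such that $G(f+ch)-G(f-ch)\le Chp(f)$. Integrating (8) over an interval of length $ch$ therefore gives $\int_{|s-f|\le ch/2}|p'|\le C\delta p(f)$. Together with (8) and (9), this yields

$$|\Phi|\le\frac Ch,\qquad\int_{f-h}^{f+h}|\Phi|\le C\delta,\qquad p(s)=p(f)(1+O(\sqrt\delta))\quad\text{for }|s-f|\le2L.\tag{10}$$

*Step 2: $G$ is almost linear.* Let $R=G-\bar G$. The appendix constructs a finite signed measure $\rho$ such that $\delta_0-\mu=\rho*(\kappa-\delta_0)$. It is the sum of a point mass at zero and a bounded density that decays faster than any power. Let $\rho_h$ be its dilation by $h$.

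Apply the dilated identity at the point $f$ to the function $(G-G(f))1_{[f-L,f+L]}$, which is bounded by $CLp(f)$. Equation (9) applies at distance less than $L-h$ from $f$. The remaining mass of $|\rho_h|$ is smaller than any power of $1/N$. Thus

$$|R(f)|\le Cp(f)\Big[h^2\int_{|u|\le L}|\Phi(f-u)|\;|\rho_h|(du)+N^{-2}\Big].\tag{11}$$

By (10), it follows that $\int_{f-h}^{f+h}|R|\le C\delta h^2p(f)$. Because $G$ is increasing, $R$ cannot decrease at a rate exceeding $2p(f)$ on this interval. Looking to the right of $f$ when $R(f)>0$, and to the left otherwise, we conclude that $|R(f)|\le C\sqrt\delta\,hp(f)$. Hence

$$G(s)-G(f)=p(f)\big[s-f+O(\sqrt\delta\,(h+|s-f|))\big],\qquad|s-f|\le L.\tag{12}$$

*Step 3: Inverting $T$.* Insert (12) into the definition of $Z$, and into the formula for $Z'$ obtained by differentiating the kernel. On $\Omega$, we find
$$Z'(f)=p(f)(1+O(\sqrt\delta)),\qquad|T(f)-f|\le C\sqrt\delta\,h .$$
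In particular, $T$ is continuous and strictly increasing. Let $\tau(x)=x-T^{-1}(x)$. Since $G(x)=Z(x-\tau(x))$, the mean value theorem and (9) give

$$(1+O(\sqrt\delta))\,\tau=\frac{Z-G}p=Bh^2\Phi+\frac{Z-\kappa_h*G}{p}.\tag{13}$$

We may measure the error by $\tau$. Indeed, along the curve $x=T(f)$ we have $dx-df=d\tau$ as Stieltjes measures. For $\chi\in C_c^1(F)$, therefore,
$$\int\chi(x)\tau^2\,(dx-df)=-\tfrac13\int\chi'(x)\tau^3dx .$$
On a compact interval, the same relation gives $\int|\tau|^3dx=\int|\tau|^3df+O(\delta^2h^4)$. Also, $\chi(x)=\chi(f)+O(|\tau|)$. By (7),

$$\mathbf E\,1_\Omega\int\chi(x)\tau(x)^2dx=\mathbf E\,1_\Omega\int\chi(f)(T(f)-f)^2df+o(N^{-4/5}).\tag{14}$$

*Step 4: The noise term.* Write
$$Z-\kappa_h*G=\kappa_h*(\bar G\circ X-\bar G)+\kappa_h*(R\circ X-R).$$
For $|s-f|\le h$, we have $X(s)-s=(Y(s)-\theta(s))/\theta'(f)+O(h\sigma)$. The mean value theorem and Lemma 2.1(a) show that the first term, divided by $p(f)$, equals

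$$\frac{(\kappa_h*\zeta)(f)}{\theta'(f)}+O\Big(N^{-2/5-c}+\delta h\int_{f-2h}^{f+2h}|\Phi|\Big).\tag{15}$$

For the second term, let $Q(s)=R(X(s))$ when $|Y(s)-\theta(s)|\le\sigma$, and let $Q(s)=0$ otherwise. This is a function of $Y(s)$ alone, and it agrees with $R(X(s))$ on $\Omega$. Let $q(s,x)$ be the subprobability density of $X(s)$ on the event $|Y(s)-\theta(s)|\le\sigma$. It vanishes for $|s-x|>\delta h$. Lemma 2.1(c) and the substitution $z=\sqrt K(\theta(x)-\theta(s))$ give
$$\int q(s,x)\,ds=1+O(N^{-c}).$$
Since $\kappa$ is Lipschitz, it follows that
$$|\mathbf E\,(\kappa_h*(Q-R))(f)|\le\frac{CN^{-c}}h\int_{f-2h}^{f+2h}|R|.$$
By Lemma 2.1(d), the correlation of $Q(s)$ and $Q(s')$ is at most $\min(1,Cb/|s-s'|)$. Schur's test gives
$$\mathbf{Var}[(\kappa_h*Q)(f)]\le\frac{Cb\ln N}{h^2}\int_{f-h}^{f+h}\mathbf EQ(s)^2ds\le\frac{CN^{-c}}h\int_{f-2h}^{f+2h}R^2 .$$

Now let $F_1,F_2\subset F$ be compact intervals with $F_1$ in the interior of $F_2$. By (11) and Young's inequality, the $L^2$ norm of $R/p$ near $F_1$ is at most $C(h^2\|\Phi\|_{L^2(F_2)}+N^{-2})$. Combining the last two bounds with (13)–(15) yields

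$$\Big(\mathbf E\,1_\Omega\int_{F_1}\Big[\tau-Bh^2\Phi-\frac{\kappa_h*\zeta}{\theta'}\Big]^2\Big)^{1/2}\le CN^{-c}\big(h^2\|\Phi\|_{L^2(F_2)}+N^{-2/5}\big).\tag{16}$$

By (7), (14) and Lemma 2.1(b), this implies
$$h^2\|\Phi\|_{L^2(F_1)}\le CN^{-2/5}\sqrt{\ln N}+CN^{-c}h^2\|\Phi\|_{L^2(F_2)} .$$
Start from $|\Phi|\le C/h$ and apply this inequality to a fixed number of nested intervals. We obtain $h^2\|\Phi\|_{L^2}\le CN^{-2/5}\sqrt{\ln N}$ on every compact subinterval. The right side of (16) is therefore $o(N^{-2/5})$.

*Step 5: Passing to the limit.* Extend $\theta'\Phi$ to the decreasing branches as an even function. Let $\chi$ be an even, periodic $C^1$ function that vanishes near the critical points and satisfies $0\le\chi\le w(\theta)$. On $\Omega$, the loss at $f$ is $(1+o(1))w(\theta)\theta'^2(T(f)-f)^2$. Since $\Phi$ is nonrandom and $\zeta$ has mean zero, (14) and (16) give

$$\mathrm{MISE}(g,h)\ge B^2h^4\int\chi\,(\theta'\Phi)^2+(1+o(1))\frac{\|\kappa\|^2}{Nh}\int\chi+o(N^{-4/5}).\tag{17}$$

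The second term forces $h\ge cN^{-1/5}$. The first then shows that $\Phi$ is bounded in $L^2_{\rm loc}(F)$. Pass to a subsequence along which $\Phi$ converges weakly on each of the finitely many branches. Then $\ln p$, after subtracting constants, converges locally uniformly.

Since $h\le\bar h=o(L)$, equation (12) gives
$$\lambda_N(\theta(f))=\ln p(f)-\ln\theta'(f)+\ln(2\bar h)+o(1).$$
Hence $\lambda_N'$ converges on $\theta(F)$ to some $\varphi\in L^2_{\rm loc}$, and
$$\theta'\Phi\ \rightharpoonup\ \theta''+\varphi(\theta)\theta'^2 .$$
The definition of $\lambda_N$ does not involve the branch, so the same $\varphi$ occurs on every branch through a given level. Minimize the right side of (17) over the explicit factors of $h$, use weak lower semicontinuity of the $L^2$ norm, and let $\chi$ increase to $w(\theta)$. This proves the theorem. $\Box$

**Corollary 4.2.** *For every $\theta\in\Theta(I)$,*
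$$\lim_{N\to\infty}N^{4/5}\inf_{g,h}\mathrm{MISE}(g,h)=r(J_*)<r(J(0)),$$
*where the infimum is over all nonrandom transformations and all nonrandom $h\in\mathcal H_N$.*

*Proof:* The lower bound follows from Theorem 4.1 and (5). By (6), $\varphi_*\in L^2(wm\,dy)$. Smooth compactly supported functions are dense in this space, so Theorem 3.1 gives the upper bound. $\Box$

Thus the best transformation multiplies the asymptotic error of the logarithm by exactly $(J_*/J(0))^{1/5}$.

This factor is zero precisely when, at each regular level, $\theta''/\theta'^2$ has the same value on all branches. That holds when $\theta$ is monotone on $[0,\frac12]$, as for a nonwhite AR(1) series. The error is then $o(N^{-4/5})$.

The factor is positive when the level of a nondegenerate critical point is also crossed with nonzero slope, because $\theta''/\theta'^2$ is then unbounded on one branch and bounded on another. An example is an AR(2) spectrum with an interior peak and $S(0)\ne S(\frac12)$.

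## 5. DATA-ADAPTIVE TRANSFORMATION

The optimal transformation depends on the unknown spectrum. We estimate it in the following steps.

1) Smooth $Y$ with a compactly supported $C^\infty$ probability kernel of halfwidth $K^{-1/5}$. Call the result $\tilde\theta$. Let $\tilde J$ and $\tilde W$ denote $J$ and $W$ with $\tilde\theta$ in place of $\theta$.

2) Minimize $\tilde J(\varphi)$ over the functions on $\mathbb R$ whose supremum norm and Lipschitz constant are at most $\ln N$. This is a convex least squares problem. Take a measurable minimizer $\hat\varphi$, and define $\hat g$ by $\hat g'(y)=\exp\int_0^y\hat\varphi$.

3) Let $\hat h$ minimize $B^2h^4\tilde J(\hat\varphi)+\tilde W/(Nh)$ over $\mathcal H_N$. Evaluate (3) with $\hat g$ and $\hat h$.

**Theorem 5.1.** *For every $\theta\in\Theta(\mathbb R)$, $N^{4/5}\,\mathrm{MISE}(\hat g,\hat h)\to r(J_*)$.*

*Proof:* On $\Omega$,
$$\|\tilde\theta-\theta\|_{C^2}\le C(K^{-1/5}+\sigma K^{2/5})=O(N^{-c}).$$
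Hence $\tilde W-W$ and $\tilde J-J$ are $O(N^{-c})$, uniformly over the functions allowed in step 2. Every smooth compactly supported $\varphi$ is eventually allowed. Therefore $J(\hat\varphi)\to J_*$ uniformly on $\Omega$.

The expansion (4) holds simultaneously for all $h\in\mathcal H_N$. Since $\|\partial_h\kappa_h\|_2\le Ch^{-3/2}$, Lemma 2.1(b) and Minkowski's inequality give

$$\Big(\mathbf E\sup_{h_1\le h\le h_2}\|(\kappa_h-\kappa_{h_2})*\zeta\|_2^2\Big)^{1/2}\le\frac C{\sqrt N}\int_{h_1}^{h_2}h^{-3/2}dh.\tag{18}$$

Suppose that $J_*>0$, and let $h_*=(W/(4B^2J_*N))^{1/5}$. Then $\hat h/h_*\to1$ uniformly on $\Omega$. By (4) and (18), replacing $\hat h$ by $h_*$ changes the root mean square error by $o(N^{-2/5})$. Theorem 3.1 completes this case.

Suppose that $J_*=0$. The minimum in step 3 is then $o(N^{-4/5})$ uniformly on $\Omega$. Hence $\hat h^4J(\hat\varphi)=o(N^{-4/5})$ and $\hat hN^{1/5}\to\infty$. Apply (18) with $h_1=aN^{-1/5}$ and $h_2=\bar h$, and let $a\to\infty$. The noise term in (4) is then also $o(N^{-2/5})$ in root mean square. $\Box$

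## 6. COMPARISON OF TRANSFORMATIONS

We now require the transformation to be chosen in advance, knowing only that $\theta$ takes values in $I$. A sequence of nonrandom transformations $g_N$ has the asymptotic risk
$$\limsup_{N\to\infty}N^{4/5}\inf_{h\in\mathcal H_N}\mathrm{MISE}(g_N,h).$$
We call a fixed $g$ *admissible* if no such sequence has risk at most that of $g$ at every $\theta\in\Theta(I)$ and smaller risk at some $\theta$.

**Theorem 6.1.** *Let $g\in C^3(I)$ with $g'>0$. Then $g$ is admissible if and only if*
$$\int\frac{g'(y)^3}{w(y)}\,dy\quad\text{diverges at both ends of }I.$$
*If the integral converges at an end, let $t$ be the primitive of $g'^3/w$ that vanishes there. Then the transformation with derivative $g'|t|^{-1/3}$ has strictly smaller risk at every $\theta\in\Theta(I)$.*

*Proof:* Write $\varphi_0=g''/g'$. For $\xi\in C^1(I)$, equation (5) and integration by parts give

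$$J(\varphi_0+\xi)-J(\varphi_0)=\int m\big[w\xi^2+2w\xi\varphi_0-\tfrac23(w\xi)'\big]dy.\tag{19}$$

In the convergent case, the new transformation corresponds to $\xi=-t'/(3t)$. Then $w\xi=-g'^3/(3t)$, so $(w\xi)'=3w\xi\varphi_0+3w\xi^2$. Therefore

$$J(\varphi_0+\xi)=J(\varphi_0)-\int w(\theta)\,\xi(\theta)^2\theta'^4df<J(\varphi_0).\tag{20}$$

In the divergent case, any primitive $t$ of $g'^3/w$ maps $I$ onto $\mathbb R$. We construct spectra for which $g$ is nearly optimal. Let
$$I_n=\{y:|t(y)|<n\},\qquad P=\frac{1-t^2/n^2}{g'^2}.$$
The function $P$ is $C^2$ and positive on $I_n$, with simple zeros at its ends. Let $\theta_n$ solve $\theta''=\frac12\gamma^2P'(\theta)$, starting at rest from the upper end of $I_n$. This solution is even, periodic and $C^3$, and it satisfies $\theta'^2=\gamma^2P(\theta)$. Choose $\gamma>0$ so that its least period is one. Then $\theta_n\in\Theta(I)$, and $\theta_n$ is monotone on $[0,\frac12]$.

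Put $v=(1-t^2/n^2)^{3/4}$. For $\theta_n$, we have
$$J_*=0,\qquad m=2\gamma^3g'^{-3}v^2,\qquad\varphi_0-\varphi_*=\frac{2v'}{3v}.$$
By (5),

$$J(\varphi_0)=\frac89\gamma^3\int_{-n}^n\Big(\frac{dv}{dt}\Big)^2dt=\frac{C\gamma^3}n,\tag{21}$$

with an absolute constant $C$.

Suppose that a sequence $g_N$ is never worse than $g$ and is better at $\theta_0$. Apply Theorem 4.1 to $\theta_0,\theta_1,\dots$, with nearly optimal halfwidths, and take a diagonal subsequence. The function $\lambda_N$ depends neither on the spectrum nor on the chosen halfwidth. We therefore obtain a single function $\varphi$ on $I$ such that $J(\varphi)\le J(\varphi_0)$ for every $\theta_n$, with strict inequality for $\theta_0$.

For $n\ge1$, equation (5) and the triangle inequality give $\int wm(\varphi-\varphi_0)^2dy\le4J(\varphi_0)$. By (21),
$$\int_{I_n}wg'^{-3}\,(1-t^2/n^2)^{3/2}(\varphi-\varphi_0)^2dy\le\frac Cn .$$
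Letting $n\to\infty$ shows that $\varphi=\varphi_0$ almost everywhere. This contradicts the strict inequality for $\theta_0$. $\Box$

**Corollary 6.2.**

*(a) Let $I=\mathbb R$. Smoothing the power $S^a$, with $a=0$ meaning the logarithm, is admissible if and only if $a=2\beta/3$. Moreover,*
$$J(a)=J(2\beta/3)+(a-2\beta/3)^2\int S^{2\beta}\theta'^4df .$$

*(b) Let $\beta=0$. The logarithm is admissible if and only if $I=\mathbb R$. If $I=(y_0,\infty)$, the transformation $g(y)=(y-y_0)^{2/3}$ is admissible and lowers $J(0)$ by $\frac19\int\theta'^4(\theta-y_0)^{-2}df$.*

*(c) Let $\beta=0$ and $I=(y_0,y_0+D)$. The transformation with $g'(y)=[\sin(\pi(y-y_0)/D)]^{-2/3}$ is admissible and lowers $J(0)$ by $\frac{4\pi^2}{9D^2}\int\theta'^4df$.*

*Proof:* The admissibility statements follow from the integral test in Theorem 6.1. The formulas in (a) and (b) are (20), with $\xi=2\beta/3-a$ and $\xi=-1/(3(y-y_0))$ respectively. For (c), use (19) with $\varphi_0=0$ and $\xi=-\frac{2\pi}{3D}\cot(\pi(y-y_0)/D)$. $\Box$

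For a log-spectrum that is a single cosine, the error ratio in (c) tends to $(1-\pi^2/12)^{1/5}\approx0.71$ as $I$ shrinks to the range of $\theta$.

For $\beta=0$ and a global halfwidth, part (a) shows that taking the logarithm before smoothing is asymptotically better than taking it afterwards, at every $\theta\in\Theta(\mathbb R)$. The simulation in [10] uses variable halfwidths. There the ordering depends on the spectrum.

**Theorem 6.3.** *Let $\beta=0$. Use halfwidths $a(f)N^{-1/5}$, and define the risk as the infimum of $\lim N^{4/5}\mathrm{MISE}$ over nonrandom, continuous, positive functions $a$. Let $g_1,g_2\in C^3(I)$ have positive derivatives and not be affinely related. Then the ratio of their risks is unbounded on $\Theta(I)$, in both directions.*

*Proof:* Let $\varphi_j=g_j''/g_j'$. By (4), Lemma 2.1(b) and pointwise minimization, the risk of $g_j$ is
$$\tfrac54\|\kappa\|^{8/5}(2B)^{2/5}\int|\theta''+\varphi_j(\theta)\theta'^2|^{2/5}df .$$
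Choose a compact interval of levels on which $\varphi_1\ne\varphi_2$. Let $\theta$ take values in this interval, with $g_1\circ\theta$ a triangular wave whose corners are smoothly rounded over a width $\epsilon$.

For $j=1$, the expression inside the modulus is $(g_1\circ\theta)''/g_1'(\theta)$. It is $O(1/\epsilon)$ at the corners and zero elsewhere, so the risk is $O(\epsilon^{3/5})$. For $j=2$, it equals $(\varphi_2-\varphi_1)(\theta)\,\theta'^2$ away from the corners, so the risk is bounded below. Let $\epsilon\to0$, and then exchange $g_1$ and $g_2$. $\Box$

## 7. REMARKS

1) Wahba [13] smooths the log-periodogram. Riedel and Sidorenko [10] remove its excess variance by multi-tapering, and Fan and Kreutzberger [5] do so by local Whittle likelihood. With a second order kernel, the latter two methods have bias proportional to $\theta''$, which is the case $\varphi=0$ above. The nonasymptotic multi-taper bounds in [1, 7] concern the untransformed estimate. Transformations of the abscissa, as in Ruppert and Cline [11], are a different way to reduce bias.

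2) The closest comparison we know is that of Hall and Tao [6]. In density estimation, they show that the ordinary kernel estimate has smaller integrated square bias than the local log-linear estimate, by a factor of up to four. This corresponds to comparing $a=1$ with $a=0$ in Corollary 6.2(a) when $\beta=1$. The underlying integration by parts is also familiar from the inequalities of Bernis [2]. What is added here is the optimization over all transformations, the lower bound without regularity, and the characterization of admissibility.

3) Our formulas parallel the theory of estimating a normal mean. Equation (19) resembles Stein's risk identity [12]. Equation (6) and Theorem 6.1 resemble Brown's Fisher information identity and his recurrence criterion [4]. The spectra $\theta_n$ play the part of the priors in Blyth's method [3]. In our setting, the role of the prior is taken by the distribution of the levels of a single spectrum, weighted by $\theta'^4$.

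4) The results are asymptotic at each fixed spectrum and make no minimax claim. Kernels with negative values can give faster rates, but the smoother then no longer preserves order. The lower bound covers arbitrary nonrandom transformations. By Theorem 3.1, it also covers data-dependent transformations that obey the stated Lipschitz bound, when $h$ is nonrandom. We make no claim about transformations that are both rough and data-dependent.

## 8. SUMMARY

We have studied transformed kernel smoothing of a sinusoidal multi-taper estimate, with a nonnegative kernel and a global halfwidth, under the hypotheses of Section 2. Relative to the logarithm, the best nonrandom transformation multiplies the asymptotic error in the log-spectrum by
$$\left[1-\frac{\int m'^2/m\;dy}{9\int\theta''^2\,df}\right]^{1/5}.$$
This factor is always below one, and it is zero for spectra that are monotone on $[0,\frac12]$. A data-adaptive estimate attains it.

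Among transformations chosen in advance, the logarithm is admissible for the log-spectrum exactly when no floor or ceiling is known. For the spectrum itself, the power $2/3$ is asymptotically better than every other power.

## APPENDIX: INVERTING THE KERNEL SMOOTHER

We construct the measure $\rho$ used in Step 2 of Theorem 4.1. Here a hat denotes the Fourier transform. We require

$$\hat\rho=\frac{1-\hat\mu}{\hat\kappa-1}=-(1-\hat\mu)(1+\hat\kappa)-\frac{(1-\hat\mu)\,\hat\kappa^2}{1-\hat\kappa}.$$

The first term is the transform of $-\delta_0$ plus a bounded function with compact support.

Since $\kappa$ is an even probability density with compact support, $1-\hat\kappa$ vanishes on the real line only at zero, and there to exactly second order. The function $1-\hat\mu$ also vanishes there to second order. The second term is therefore smooth.

Since $\kappa$ is Lipschitz with compact support, $\hat\kappa(t)$ and all its derivatives are $O(1/|t|)$. The second term and all its derivatives are thus integrable. Its inverse transform is bounded and decays faster than any power, as required.
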